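# On universal worst case portfolios and the allocation of bivariate risks

Claude

*Autonomous unpublished manuscript*

**Abstract**

For real risks the comonotone coupling is a worst case for all law invariant convex risk measures at once. We determine what remains of this for $n$ integrable risk vectors in $\mathbb R^d$ with arbitrary distributions, when the centered sum may be dilated. For $d=2$ one coupling dominates all others in convex order after a dilation by an absolute constant, independent of $n$ and of the marginals. For every $d\ge3$ the smallest factor that works for all marginals is exactly $n$, which independence already achieves. For $d=2$ we also obtain a uniform improvement theorem up to absolute constants: allocating a risk vector is equivalent to splitting its quantile regions into Minkowski sums, simultaneously for all max-correlation risk measures with bounded scenario densities. Our constants are large.

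**Key words:** Optimal risk allocations, worst case portfolio, comonotonicity, convex order, halfspace depth

**AMS classification:** 91B30, 60E15, 52A10

## 1 Introduction

Let $L^1_d$ be the space of integrable risk vectors $X=(X^1,\dots,X^d)$ on an atomless probability space. We write $X\le_{cx}X'$ if $Ef(X)\le Ef(X')$ for all convex $f$. Two basic problems concern sums of such vectors. In the *allocation problem*, $n$ traders with risk functionals $\varrho_i$ share a given risk $X$, and the minimal total risk is

$$\bigwedge\varrho_i(X)=\inf\Big\{\sum_i\varrho_i(\xi_i):(\xi_i)\in\mathcal A^n(X)\Big\},\qquad \mathcal A^n(X)=\Big\{(\xi_i)\in(L^1_d)^n:\sum_i\xi_i=X\Big\}.$$

In the *worst case portfolio problem*, the laws of $Y_1,\dots,Y_n$ are given, and one looks for the coupling that makes $S=\sum_iY_i$ most dangerous.

For $d=1$ comonotonicity answers both problems for all law invariant convex risk measures. The comonotone sum is largest in convex order (Meilijson and Nádas (1979)). Every allocation is improved by a comonotone one, that is, by a splitting of the quantile function of $X$ into monotone summands (Landsberger and Meilijson (1994), Ludkovski and Rüschendorf (2008)).

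Kiesel and Rüschendorf (2010) link the two problems for risk vectors. They show that an optimal allocation is a worst case portfolio for one particular max-correlation risk measure, which depends on $X$ and on the traders. They also point out that one should expect neither a notion of comonotonicity serving all law invariant risk measures nor a uniform improvement theorem. Various multivariate notions are compared in Puccetti and Scarsini (2010). Those of Ekeland et al. (2012) and Rüschendorf (2012) refer to a chosen scenario measure. Carlier et al. (2012) improve bounded allocations by limits of solutions of expected utility problems, and show that these do not form a convex class.

The aim of this paper is to measure how badly uniformity fails. Call a coupling with sum $S^*$ *$C$-universal* if

$$S-ES\le_{cx}C\,(S^*-ES^*)\tag{1.1}$$

for the sum $S$ of every coupling of the same marginals. For each law invariant coherent risk measure, such a coupling produces at least the fraction $1/C$ of the worst case risk margin. Let $\kappa_d(n)$ be the infimum of all $C$ such that any $n$ integrable laws on $\mathbb R^d$ have a $C$-universal coupling. Then $\kappa_1(n)=1$. Our main result, Theorem 5.1, is

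$$\sup_n\kappa_2(n)<\infty,\qquad\qquad\kappa_d(n)=n\quad\text{for all }d\ge3.\tag{1.2}$$

No symmetry or tail condition is imposed on the marginals or on the convex test functions. Our second result, Theorem 6.1, is a planar counterpart of the Landsberger–Meilijson theorem, valid up to absolute constants. Regions of halfspace depth (Tukey (1975)) take the place of quantiles.

Convex order up to a dilation was established for subgaussian vectors by van Handel (2025), who also compares max-correlation functionals. Guéant (2026) discusses why one-dimensional projections do not determine the convex order, even in the plane. Couplings of many laws that are nearly optimal for each pair are studied by Angel and Spinka (2019) and Li and Anantharam (2019), for total variation and for transport distances. We borrow a sampling device from that line of work.

Section 2 collects facts on the convex order. Section 3 contains the planar geometry, and Section 4 uses it to estimate max-correlation risk measures from both sides. Section 5 proves (1.2), Section 6 treats allocations, and Section 7 shows two limits of the planar theory.

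## 2 Some notions on convex order

Let $\mathcal S_d$ be the set of centered laws on $\mathbb R^d$ with bounded support, called *scenario measures*. For $\nu\in\mathcal S_d$ and $X\in L^1_d$ put

$$\Psi_\nu(X)=\sup\{E\,\widetilde X\cdot V:\widetilde X\sim X,\ V\sim\nu\}.$$

Suppose $Y$ is a bounded vector of densities and $Y-(1,\dots,1)\sim\nu$. Then $\sum_jEX^j+\Psi_\nu(X)$ is the max-correlation risk measure in direction $Y$ of Rüschendorf (2006). Thus $\Psi_\nu$ is its risk margin.

The functional $\Psi_\nu$ is sublinear and is unchanged when a constant is added to $X$. As a function of the law of $X$ it is concave, and it is Lipschitz for the Wasserstein distance $W_1$. We glue couplings along common marginals without further comment.

**Lemma 2.1**

1) *For centered $X,X'\in L^1_d$, we have $X\le_{cx}X'$ if and only if $\Psi_\nu(X)\le\Psi_\nu(X')$ for all $\nu\in\mathcal S_d$.*

2) *A coupling of the laws of $Y_1,\dots,Y_n$ with sum $S^*$ is $C$-universal if and only if*

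$$\sum_i\Psi_\nu(Y_i)\le C\,\Psi_\nu(S^*)\quad\text{for all }\nu\in\mathcal S_d.\tag{2.1}$$

**Proof:** 1) If $X\le_{cx}X'$, there is a coupling with $X=E(X'\mid X)$ by Strassen (1965). Gluing it to any coupling of $X$ with $\nu$ gives the inequality. Conversely, for finitely many distinct $v_j$,

$$E\max_j(v_j\cdot X-c_j)=\max_\nu\Big(\Psi_\nu(X)-\sum_jc_j\nu\{v_j\}\Big),$$

where $\nu$ runs over the laws on $\{v_j\}$. Centering $\nu$ does not change $\Psi_\nu$ on centered risks. Every convex function is an increasing limit of such maxima.

2) Couple each $Y_i$ optimally to the same $V\sim\nu$. This shows that the maximum of $\Psi_\nu(S)$ over all couplings is $\sum_i\Psi_\nu(Y_i)$. Now apply 1). □

Let $\mathcal F$ be the class of finite maxima $f(x)=\max_j(w_j\cdot x-c_j)_+$ with all $c_j\ge0$. These functions are convex and nonnegative, and $f(\theta x)\le\theta f(x)$ for $0\le\theta\le1$. We need a substochastic form of Strassen's theorem.

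**Lemma 2.2** *Let $Y\in L^1_d$, and let $\lambda_g>0$ and $z_g\in\mathbb R^d$ be indexed by a countable set. Suppose that $\sum_g\lambda_gf(z_g)\le Ef(Y)$ for all $f\in\mathcal F$. Then there are Borel functions $\phi_g\ge0$ with*

$$\sum_g\phi_g\le1,\qquad E\phi_g(Y)\le\lambda_g,\qquad E[\phi_g(Y)Y]=\lambda_gz_g .$$

**Proof:** The families with $\phi_g\ge0$ and $\sum_g\phi_g\le1$ form a compact set in the product of the weak* topologies of $L^\infty(P^Y)$. Hence we may assume that the index set is finite. The points $(E\phi_g(Y)+s_g,\,E[\phi_g(Y)Y])_g$ with $s_g\ge0$ form a closed convex set. If $(\lambda_g,\lambda_gz_g)_g$ lay outside it, separation would give vectors $w_g$ and numbers $c_g\ge0$ with

$$\sum_g\lambda_g(w_g\cdot z_g-c_g)>E\max_g(w_g\cdot Y-c_g)_+ .$$

This contradicts the assumption. □

## 3 Thin sets and quantile regions

In this section and the next, $d=2$. A *body* is a compact convex set $K$ containing $0$. It may have empty interior, and $0$ may lie on its boundary. Its support function is $h_K(w)=\max_{x\in K}w\cdot x$.

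A *strip* is a set $\{x:r<w\cdot x\le2r\}$ with $r>0$. A set is *thin* if it has at most four points in every strip. Thin sets are countable. If $A$ is a thin subset of a body $K$, summation over adjacent strips gives, for $r>0$,

$$\#\{a\in A:w\cdot a>r\}\le4\sum_{j\ge0}\mathbf 1\{h_K(w)>2^jr\},\qquad\sum_{a\in A}(w\cdot a)_+\le8h_K(w).\tag{3.1}$$

A *net* of $K$ is a compact thin set $N$ with $0\in N\subset K\subset2\operatorname{conv}N$. It satisfies

$$h_K(w)\le2\max_{a\in N}w\cdot a\le2\sum_{a\in N}(w\cdot a)_+ .\tag{3.2}$$

If $A\subset K$ is thin and $B$ is a net of a body $L$, then (3.2) and (3.1) yield

$$\sum_{a\in A}h_L(a)\le16\sum_{b\in B}h_K(b).\tag{3.3}$$

**Lemma 3.1** *Every body has a net.*

**Proof:** First let $K$ be a polygon. Choose an inclusion-minimal set $A$ of nonzero extreme points with $K\subset2\operatorname{conv}(A\cup\{0\})$. Note that $K\cap\mathbb R_+a=[0,a]$ for $a\in A$.

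Suppose that five points of $A$ lie in a strip. After a linear change of coordinates the strip is $\{r<x^1\le2r\}$. The five points have distinct slopes $x^2/x^1$. Let $z$ maximize $x^1$ on $K$. By reflection we may assume that the slope of $z$ is at least the third smallest of the five slopes. Let $a,b,c$ be the three points of smallest slope, in increasing order, and let $\Gamma$ be the convex cone spanned by $a$ and $c$. Put $K'=\operatorname{conv}((A\setminus\{b\})\cup\{0\})$. We show that $K\subset2K'$, which contradicts minimality.

Let $x\in K\cap\Gamma$. If $x^1>2r$, the segment $[x,z]\subset K$ would meet $\mathbb R_+c$ beyond $c$. Hence $x^1\le2r$. Since $a^1,c^1>r$, it follows that $x\in2\operatorname{conv}\{0,a,c\}\subset2K'$.

Let $x\in K\setminus\Gamma$. Then $x/2\in[b,p]$ for some $p\in K'$. The segment $[b,x/2]$ meets the boundary of $\Gamma$ in a point $p'\in[0,a]\cup[0,c]\subset K'$. Thus $x/2\in[p',p]\subset K'$. So $A\cup\{0\}$ is a net.

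For a general body, take polygons that contain $0$ and converge to $K$ from inside. A subsequence of their nets converges in the Hausdorff metric to a compact set $N$ with $0\in N\subset K\subset2\operatorname{conv}N$. Five points of $N$ in one strip would lie in the interior of a slightly dilated strip. That strip would then contain five points of an approximating net. Hence $N$ is thin. □

Let $T=\{1,\frac12,\frac14,\dots\}$. A *chain* is a family $K=(K_t)_{t\in T}$ of bodies with $K_t\subset K_s$ for $s\le t$ and $\sum_tt\max_{x\in K_t}|x|<\infty$. For a real random variable $Z$ let

$$q_t(Z)=\max\big(\{0\}\cup\{r>0:P(Z\ge r)\ge t\}\big)$$

be the positive part of its Value-at-Risk at tail level $t$. The *quantile regions* of $X\in L^1_2$ are

$$D_t(X)=\{x:w\cdot x\le q_t(w\cdot X)\text{ for all }w\in\mathbb R^2\}.$$

Equivalently, $x\in D_t(X)$ if and only if $P(w\cdot X\ge w\cdot x)\ge t$ whenever $w\cdot x>0$. These are the halfspace depth regions after an infinite mass is placed at the origin. They form a chain $D(X)$, because $\sum_tt\,q_t(|X|)\le2E|X|$.

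We say that $\xi$ is *covered* by a chain $K$ if there is a $T$-valued random variable $\tau$ with

$$\xi\in K_\tau\ \text{a.s.},\qquad E[(w\cdot\xi)_+;\tau=t]\le8t\,h_{K_t}(w)\quad\text{for all }w,t.$$

Such a $\xi$ is integrable.

**Lemma 3.2** *For $X\in L^1_2$, the variable $\tau=\max\{t\in T:X\in2D_t(X)\}$ is defined almost surely, and*

$$E[w\cdot X;\ 0<w\cdot X\le r,\ \tau=t]\le8tr\quad\text{for all }w,\ t\text{ and }r\ge0.\tag{3.4}$$

*In particular, $X$ is covered by $2D(X)$.*

**Proof:** We claim that $P(X\in\Sigma\setminus2D_t(X))\le2t$ for every strip $\Sigma$. We may take $\Sigma=\{r<x^1\le2r\}$. Put $s(x)=x^2/x^1$. For all $x\in\Sigma$ outside a set of $P^X$-measure at most $2t$, both sets

$$\{y\in\Sigma:s(y)\ge s(x)\},\qquad\{y\in\Sigma:s(y)\le s(x)\}$$

have measure at least $t$. Fix such an $x$, and let $w\cdot x>0$. On one of the two sets we have $w^1+w^2s(y)\ge w^1+w^2s(x)>0$. Since $y^1\ge x^1/2$, this gives $w\cdot y\ge w\cdot x/2$ there. So $x/2\in D_t(X)$, which proves the claim.

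Countably many strips cover $\mathbb R^2\setminus\{0\}$, so $\tau$ is defined almost surely. The claim at level $2t$ gives $P(X\in\Sigma,\tau=t)\le4t$; for $t=1$ this bound is trivial. Summation over the strips $\{2^{-j-1}r<w\cdot x\le2^{-j}r\}$ proves (3.4). For the last assertion take $r=2h_{D_t(X)}(w)$. □

The next lemma goes in the opposite direction.

**Lemma 3.3** *Let $K_t$, $t\in T$, be bodies, and let $\beta$ be a Borel measure such that*

$$h_{K_t}(w)>r>0\quad\Longrightarrow\quad\beta\{y:w\cdot y>r\}\ge t.\tag{3.5}$$

*Then for all thin sets $A_t\subset K_t$ and all $f\in\mathcal F$,*

$$\sum_{t\in T}t\sum_{a\in A_t}f(a/2)\le2^8\int f\,d\beta.\tag{3.6}$$

**Proof:** Write $f(x)=\max_j(w_j\cdot x-c_j)_+$. For $\lambda\in2^{\mathbb Z}$ let $L_\lambda$ be the convex hull of $0$ and the points $w_j/(c_j+\lambda)$, and let $B_\lambda$ be a net of $L_\lambda$. Then $f(x)>\lambda$ if and only if $h_{L_\lambda}(x)>1$. We use repeatedly that $r\le\sum_{\lambda<r}\lambda\le2r$ for $r\ge0$. By (3.2),

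$$f(a/2)\le\sum_\lambda\lambda\sum_{w\in B_\lambda}\mathbf 1\{w\cdot a>1\}.$$

For fixed $w$, (3.1) and (3.5) give

$$\sum_tt\,\#\{a\in A_t:w\cdot a>1\}\le4\sum_{j\ge0}\sum_tt\,\mathbf 1\{h_{K_t}(w)>2^j\}\le8\sum_{j\ge0}\beta\{y:w\cdot y>2^j\}.$$

If $h_{L_\lambda}(y)>R\ge1$, then $f(y)\ge Rf(y/R)>R\lambda$. So for fixed $y$, (3.1) gives

$$\#\{w\in B_\lambda:w\cdot y>2^j\}\le4\sum_{l\ge0}\mathbf 1\{f(y)>2^{j+l}\lambda\}.$$

Hence the left side of (3.6) is at most

$$32\sum_{j,l\ge0}\int\sum_\lambda\lambda\,\mathbf 1\{\lambda<2^{-j-l}f\}\,d\beta\le64\sum_{j,l\ge0}2^{-j-l}\int f\,d\beta=2^8\int f\,d\beta.\qquad\square$$

We say that a chain $K$ is *packed* in $Y\in L^1_2$ if (3.6) holds with $\beta=P^Y$ for all thin $A_t\subset K_t$ and all $f\in\mathcal F$. By Lemma 3.3, $D(Y)$ is packed in $Y$.

## 4 Max-correlation risk measures in the plane

For $\nu\in\mathcal S_2$ let $D_t(\nu)$ be the quantile regions of a vector with law $\nu$, and fix nets $N_t(\nu)$ of them. For a chain $K$ define

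$$R_\nu(K)=\sum_{t\in T}t\sum_{v\in N_t(\nu)}h_{K_t}(v).\tag{4.1}$$

This functional is monotone, and it is additive under Minkowski sums of chains. It plays the part of the integral of a product of two quantile functions.

**Proposition 4.1 (Upper bound)** *If $\xi$ is covered by $K$, then $\Psi_\nu(\xi)\le2^{10}R_\nu(K)$ for all $\nu\in\mathcal S_2$.*

**Proof:** Couple $(\xi,\tau)$ in any way with $V\sim\nu$, and let $\tau'$ be the variable of Lemma 3.2 for $V$.

On $\{\tau=t\le\tau'\}$ we have $V\in2D_t(\nu)$, and therefore $\xi\cdot V\le4\sum_{v\in N_t(\nu)}(v\cdot\xi)_+$. These events contribute at most $32R_\nu(K)$ to $E\,\xi\cdot V$.

On $\{\tau'=t<\tau\}$ we have $\xi\in K_t$, and therefore $\xi\cdot V\le2\sum_{a\in A}(a\cdot V)_+$, where $A$ is a net of $K_t$. By Lemma 3.2 this event contributes at most $32t\sum_{a\in A}h_{D_t(\nu)}(a)$. By (3.3) the sum of these terms over $t$ is at most $512R_\nu(K)$. □

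For the lower bound, many positive inner products must be realized simultaneously while each vector is used only once. The stopping rule in the next proof is a doubling construction of the kind familiar from real interpolation (see Brudnyi and Krugljak (1991)).

**Lemma 4.2** *Let $(y_a)_{a\in A}$ and $(v_b)_{b\in B}$ be finite families in $\mathbb R^2$. There are pairwise disjoint sets $A_j\subset A$ and pairwise disjoint sets $B_j\subset B$ such that $y_a\cdot v_b\ge0$ on every $A_j\times B_j$ and*

$$\sum_j\sum_{A_j\times B_j}y_a\cdot v_b\ge\frac1{96}\sum_{A\times B}(y_a\cdot v_b)_+ .$$

**Proof:** We may assume that the right side is positive. Discard zero vectors, and rotate so that all $y_a^1$ and $v_b^2$ are nonzero. At the cost of a factor $4$, keep only one sign $\epsilon$ of $y_a^1$ and one sign $\delta$ of $v_b^2$. Write $y_a=m_a(\epsilon,\delta\alpha_a)$ and $v_b=m'_b(-\epsilon\beta_b,\delta)$ with $m_a,m'_b>0$. Then $y_a\cdot v_b=m_am'_b(\alpha_a-\beta_b)$. Put

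$$\sigma=\sum_am_a\delta_{\alpha_a},\quad\rho=\sum_bm'_b\delta_{\beta_b},\quad F(s)=\sigma(s,\infty),\quad G(s)=\rho(-\infty,s].$$

Then $\sum(y_a\cdot v_b)_+=\int FG\,ds$. The corresponding identity holds for all subfamilies.

Let $c_0=-\infty$ and $c_1=\min_b\beta_b$, and define

$$c_{j+1}=\min\{s:G(s)\ge2G(c_j)\text{ and }F(s)\le F(c_j)/2\}.$$

If there is no such $s$, this term and all later ones equal $\infty$. That happens after finitely many steps. For $j\ge1$ with $c_j<\infty$, and for $s\in I_j=[c_j,c_{j+1})$, we have

$$\rho(c_{j-1},s]\ge G(s)/2,\qquad\sigma(s,c_{j+2}]\ge F(s)/2.\tag{4.2}$$

By monotonicity, one of the two conditions defining $c_{j+1}$ fails throughout $I_j$.

*Case 1: $G<2G(c_j)$ on $I_j$.* Take $A_j=\{c_j<\alpha_a\le c_{j+2}\}$ and $B_j=\{c_{j-1}<\beta_b\le c_j\}$. For $s\in I_j$, (4.2) gives $\rho(c_{j-1},c_j]\ge G(s)/4$.

*Case 2: $F>F(c_j)/2$ on $I_j$.* Then $c_{j+1}<\infty$. Take $A_j=\{c_{j+1}\le\alpha_a\le c_{j+2}\}$ and $B_j=\{c_{j-1}<\beta_b<c_{j+1}\}$. Passing to the left limit at $c_{j+1}$ in (4.2) gives $\sigma[c_{j+1},c_{j+2}]\ge F(c_j)/4\ge F(s)/4$ for $s\in I_j$.

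In both cases $\alpha_a>\beta_b$ on $A_j\times B_j$. Using the other inequality of (4.2), we obtain

$$\sum_{A_j\times B_j}y_a\cdot v_b\ge\frac18\int_{I_j}FG\,ds.$$

The pair $(A_j,B_j)$ uses only points in $(c_{j-1},c_{j+2}]$. Keeping the best residue class of $j$ modulo $3$ makes the sets disjoint. The total loss is $4\cdot8\cdot3=96$. □

**Proposition 4.3 (Simultaneous lower bound)** *Let $Y_1,\dots,Y_n\in L^1_2$ be centered, let $K^i$ be a chain packed in $Y_i$, and let $\nu_1,\dots,\nu_m\in\mathcal S_2$. Then*

$$\sum_{i,k}R_{\nu_k}(K^i)\le2^{33}\sup\sum_k\Psi_{\nu_k}(S),$$

*where the supremum runs over the sums $S$ of all couplings of the laws of the $Y_i$.*

**Proof:** Let $A^i_t$ be a finite subset of a fixed net of $K^i_t$, and let $B^k_t$ be a finite subset of $N_t(\nu_k)$. Assume that these sets are empty for all but finitely many $t$. Put

$$J=\sum_{i,k}\sum_tt\sum_{a\in A^i_t}\sum_{v\in B^k_t}(a\cdot v)_+ .$$

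By (3.2) it suffices to find a coupling with $\sum_k\Psi_{\nu_k}(S)\ge2^{-32}J$.

*Step 1: forming groups.* For each $t$ apply Lemma 4.2 to the disjoint unions $\bigsqcup_iA^i_t$ and $\bigsqcup_kB^k_t$. This gives groups $g=(t,j)$, to which we assign the weights $\lambda_g=t$. Let $z_i(g)$ be $2^{-12}$ times the sum of the members of $g$ that come from $A^i_t$. Define $z'_k(g)$ in the same way from $B^k_t$. Then

$$z_i(g)\cdot z'_k(g)\ge0,\qquad\sum_{i,k}\sum_g\lambda_g\,z_i(g)\cdot z'_k(g)\ge2^{-24}J/96.\tag{4.3}$$

For a finite thin set $A$, (3.1) shows that $\sum_{a\in A}a\in8\operatorname{conv}(A\cup\{0\})$. Hence $f(2^{-12}\sum_Aa)\le2^{-8}\sum_Af(a/2)$ for $f\in\mathcal F$. The groups are disjoint and $K^i$ is packed in $Y_i$, so

$$\sum_g\lambda_gf(z_i(g))\le Ef(Y_i).$$

By Lemma 2.2 there are subprobability measures $Q_i(g)=\phi_gP^{Y_i}/\lambda_g$ with

$$\int y\,dQ_i(g)=z_i(g),\qquad\sum_g\lambda_gQ_i(g)\le P^{Y_i}.$$

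The same argument gives measures $Q'_k(g)$ for $z'_k(g)$ and $\nu_k$.

*Step 2: the coupling.* The weights $\lambda_g$ may have a very large sum. We deal with this by correlated sampling, as in Kleinberg and Tardos (2002) and Angel and Spinka (2019).

Complete each $Q_i(g)$ and $Q'_k(g)$ to a probability measure by an atom at an extra point $\dagger$. On $(\mathbb R^2\cup\{\dagger\})^{n+m}$ consider the measure

$$\sum_g\lambda_g\,\bigotimes_iQ_i(g)\otimes\bigotimes_kQ'_k(g).$$

For each coordinate, add the part of $P^{Y_i}$ or $\nu_k$ that is still missing, with $\dagger$ in all other coordinates. The result is a finite measure $\Lambda$ whose marginals, restricted to $\mathbb R^2$, are exactly the $P^{Y_i}$ and the $\nu_k$.

Draw an i.i.d. sequence from the normalization of $\Lambda$. Let $\widetilde Y_i$ and $V_k$ be the first entries different from $\dagger$ in the respective coordinates. Then $\widetilde Y_i\sim Y_i$ and $V_k\sim\nu_k$.

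Fix $i$ and $k$. The event that at least one of these two coordinates differs from $\dagger$ has $\Lambda$-measure $r_{ik}\in[1,2]$. Consider the first draw in this event. If only one of the two coordinates differs from $\dagger$, the other variable is determined by later draws. It is then conditionally independent and centered, so this case contributes nothing to $E\,\widetilde Y_i\cdot V_k$. Therefore

$$E\,\widetilde Y_i\cdot V_k=\frac1{r_{ik}}\sum_g\lambda_g\,z_i(g)\cdot z'_k(g).$$

With $S=\sum_i\widetilde Y_i$, the two parts of (4.3) give

$$\sum_k\Psi_{\nu_k}(S)\ge\sum_kE\,S\cdot V_k\ge2^{-25}J/96\ge2^{-32}J.\qquad\square$$

The case $n=m=1$, together with Lemmas 3.2 and 3.3 and Proposition 4.1, gives the following formula.

**Theorem 4.4 (Quantile formula)** *For all centered $X\in L^1_2$ and all $\nu\in\mathcal S_2$,*

$$2^{-11}\,\Psi_\nu(X)\le R_\nu(D(X))\le2^{33}\,\Psi_\nu(X).$$

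## 5 Universal worst case portfolios

**Theorem 5.1 (Universal worst case dependence)**

1) *Any finite number of integrable laws on $\mathbb R^2$ have a $\kappa$-universal coupling, where $\kappa=2^{44}$.*

2) *In every dimension, the independent coupling of $n$ integrable laws is $n$-universal. For $d\ge3$ and $C<n$ there are $n$ finitely supported laws on $\mathbb R^d$ without a $C$-universal coupling. Hence $\kappa_d(n)=n$ for $d\ge3$.*

**Proof:** 1) We may center the $Y_i$. The set $\Pi$ of couplings is convex and $W_1$-compact. Let $S_\pi$ denote the sum under $\pi\in\Pi$. For $\nu\in\mathcal S_2$ the function

$$\Phi_\nu(\pi)=\kappa\,\Psi_\nu(S_\pi)-\sum_i\Psi_\nu(Y_i)$$

is concave and continuous. Theorem 4.4 and Proposition 4.3, with $K^i=D(Y_i)$, show that $\max_\pi\sum_k\Phi_{\nu_k}(\pi)\ge0$ for every finite family $(\nu_k)$.

Dilating $\nu_k$ by $\theta_k\ge0$ multiplies $\Phi_{\nu_k}$ by $\theta_k$. So the same inequality holds for every convex combination of the $\Phi_{\nu_k}$. The minimax theorem gives

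$$\max_\pi\min_k\Phi_{\nu_k}(\pi)=\min_\theta\max_\pi\sum_k\theta_k\Phi_{\nu_k}(\pi)\ge0,$$

where $\theta$ runs over the probability vectors. Thus the compact sets $\{\Phi_\nu\ge0\}$, $\nu\in\mathcal S_2$, have the finite intersection property. A common point satisfies (2.1).

2) Let the $Y_i$ be centered, and let $S^\perp$ be the sum of independent copies. For convex $f$, two applications of Jensen's inequality give

$$Ef(S)\le\frac1n\sum_iEf(nY_i)\le Ef(nS^\perp).$$

For the lower bound it suffices to treat $d=3$. Fix $m\ge2$ and put $\delta=1/(4m^3)$. For a word $w\in\{0,\dots,m-1\}^i$ with $1\le i\le n$, put $s_w=\sum_{l\le i}w_l\delta^l$. Let $y_w\in\mathbb R^3$ be the coefficient vector of the polynomial

$$s\mapsto1-\delta^{-2i-1}(s-s_w)^2 .$$

For a word $x$ of length $n$ put $v_x=(1,s_x,s_x^2)$. If $w$ is a prefix of $x$, then $|s_x-s_w|\le2m\delta^{i+1}$. Otherwise $|s_x-s_w|\ge\delta^i/2$. Hence

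$$1-\tfrac1m\le y_w\cdot v_x\le1\ \text{ if $w$ is a prefix of $x$},\qquad y_w\cdot v_x\le0\ \text{ otherwise.}\tag{5.1}$$

For $0<p\le m^{-n}$, let $Y_i$ take each of the values $y_w$, with $w$ of length $i$, with probability $p$. Let $Y_i=0$ otherwise. Let $\nu_x$ be the law of $v_x(\mathbf 1_B-p)$, where $P(B)=p$. Then

$$\Psi_{\nu_x}(Z)=\sup_{P(B)=p}E[v_x\cdot Z;B]-p\,E\,v_x\cdot Z.\tag{5.2}$$

Below, the constants in $O(p^2)$ depend only on $m$ and $n$. By (5.1), for every $x$,

$$\sum_i\Psi_{\nu_x}(Y_i)\ge np(1-1/m)-O(p^2).$$

Now take any coupling, with sum $S$. Let $A_{x,i}$ be the event that $Y_i=y_w$ for the prefix $w$ of $x$ of length $i$. Put $N_x=\sum_i\mathbf 1_{A_{x,i}}$. Then $v_x\cdot S\le N_x$ by (5.1).

Let $i<j$, and fix $x_1,\dots,x_{j-1}$. The $m$ choices of $x_j$ give disjoint events $A_{x,j}$ and the same event $A_{x,i}$. So the average of $P(A_{x,i}\cap A_{x,j})$ over all $x$ is at most $p/m$. Hence some $x$ satisfies

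$$E(N_x-1)_+\le E\binom{N_x}2\le n^2p/m .$$

For this $x$, (5.2) gives $\Psi_{\nu_x}(S)\le p+n^2p/m+O(p^2)$.

Suppose that all these families of laws have $C$-universal couplings. By (2.1), letting $p\to0$ gives $n(1-1/m)\le C(1+n^2/m)$. Letting $m\to\infty$ gives $C\ge n$. □

**Remark 5.2**

a) Let $\Psi$ be monotone in convex order, positively homogeneous and cash invariant. For the planar coupling of Theorem 5.1 and any other coupling,

$$\Psi(S)-\Psi(ES)\le\kappa\,\big(\Psi(S^*)-\Psi(ES)\big).$$

The coupling does not depend on $\Psi$.

b) By (5.2), the obstruction for $d\ge3$ is already detected by expected shortfalls of linear portfolios with nonnegative weights.

## 6 Uniform improvement of allocations

Fix a centered $X\in L^1_2$. A *splitting* of $D(X)$ is an $n$-tuple of chains with

$$D_t(X)\subset K^1_t+\dots+K^n_t\quad\text{for all }t\in T.$$

Splittings are deterministic objects, and they form a convex class. They correspond to the decompositions of a real quantile function into monotone summands.

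We first define scalar contracts that depend only on $X$. Let $N_t$ be a net of $D_t(X)$, and let $\tau$ be as in Lemma 3.2. On $\{\tau=t\}$ we have $X\in4\operatorname{conv}N_t$. If $X\ne0$, consider the last point of $\operatorname{conv}N_t$ on the ray $\mathbb R_+X$. It is either an extreme point, or an inner point of an edge whose endpoints are linearly independent. Expressing $X$ through this point or these two endpoints gives

$$X=\sum_t\sum_{x\in N_t}\psi_{t,x}\,x.\tag{6.1}$$

Here $\psi_{t,x}\ge0$ is a function of $X$ that vanishes outside $\{\tau=t,\,X\neq0\}$. In each state at most two coefficients are nonzero, and their sum is at most $4$.

For fixed $(t,x)$, the coefficient $\psi_{t,x}$ is positive only when $X$ lies on the ray through $x$ or in one of at most two adjacent sectors. On each of these three pieces it is a linear function of $X$. Thus (3.4) gives

$$E\psi_{t,x}\le96t.\tag{6.2}$$

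A *layer allocation* is obtained by decomposing each $x\in N_t$ as $x=\sum_ia^i_{t,x}$, with deterministic vectors $a^i_{t,x}$, and setting $\eta_i=\sum_{t,x}\psi_{t,x}\,a^i_{t,x}$.

**Theorem 6.1 (Allocations and splittings)** *Let $X\in L^1_2$ be centered and let $n\ge1$.*

1) *For every $(\xi_i)\in\mathcal A^n(X)$ there is a splitting $(K^i)$ of $D(X)$ such that*

$$R_\nu(K^i)\le2^{43}\,\Psi_\nu(\xi_i)\quad\text{for all }i\text{ and all }\nu\in\mathcal S_2.$$

2) *For every splitting $(K^i)$ of $D(X)$ there is a layer allocation $(\eta_i)\in\mathcal A^n(X)$ such that*

$$\Psi_\nu(\eta_i)\le2^{25}R_\nu(K^i)\quad\text{for all }i\text{ and all }\nu\in\mathcal S_2.$$

**Proof:** 1) We may center the $\xi_i$. Since $D(X)$ is packed in $X$, we have $\sum_tt\sum_{x\in N_t}f(2^{-9}x)\le Ef(X)$ for $f\in\mathcal F$. Lemma 2.2 gives functions $\phi_{t,x}\ge0$ of $X$ with

$$\sum_{t,x}\phi_{t,x}\le1,\qquad E\phi_{t,x}\le t,\qquad E[\phi_{t,x}X]=2^{-9}tx .$$

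Put $z^i_{t,x}=E[\phi_{t,x}\xi_i]/t$ and $\beta_i=\sum_{t,x}t\,\delta_{z^i_{t,x}}$. Then $\sum_iz^i_{t,x}=2^{-9}x$. Jensen's inequality and $f(0)=0$ give $\int f\,d\beta_i\le Ef(\xi_i)$ for $f\in\mathcal F$.

Let $H^i_t$ be the closed convex hull of $0$ and all $z^i_{s,x}$ with $s\ge t$. Its points have norm at most $E|\xi_i|/t$. These nested bodies satisfy (3.5) with $\beta_i$. By Lemma 3.3 they satisfy (3.6) with $\beta_i$, and hence with $P^{\xi_i}$. Taking for $f$ the maximum norm and for $A_t$ single points, we obtain the summability required of a chain. So $H^i$ is a chain packed in $\xi_i$.

Put $K^i=2^{10}H^i$. Then $D_t(X)\subset2\operatorname{conv}N_t\subset\sum_iK^i_t$. Proposition 4.3 with $n=m=1$ gives the stated bound.

2) Fix $t$. We claim that there are decompositions $x=\sum_ia^i_{t,x}$, for $x\in N_t$, with

$$\sum_{x\in N_t}(w\cdot a^i_{t,x})_+\le2^{11}h_{K^i_t}(w)\quad\text{for all }w\text{ and }i.\tag{6.3}$$

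This condition forces $a^i_{t,x}\in2^{11}K^i_t$. By compactness we may therefore replace $N_t$ by a finite subset $A$. Let $\mathcal Z_i$ be the compact convex set of all families $(z_x)_{x\in A}$ with $\sum_x(w\cdot z_x)_+\le h_{K^i_t}(w)$ for all $w$. We must show that $(x)_{x\in A}\in2^{11}\sum_i\mathcal Z_i$.

We compare support functions. Given $(w_x)_{x\in A}$, let $L$ be the convex hull of $0$ and the $w_x$. Let $B$ be a net of $L$, and let $N^i$ be a net of $K^i_t$. Using (3.3) twice,

$$\sum_{x\in A}w_x\cdot x\le\sum_{x\in A}h_L(x)\le16\sum_i\sum_{b\in B}h_{K^i_t}(b)\le2^8\sum_i\sum_{a\in N^i}h_L(a).$$

Assign each $a\in N^i$ with $h_L(a)>0$ to an $x$ that maximizes $w_x\cdot a$. Let $z_x$ be one eighth of the sum of the points assigned to $x$. By (3.1) these sums converge absolutely and $(z_x)\in\mathcal Z_i$. Moreover,

$$\sum_xw_x\cdot z_x=\frac18\sum_{a\in N^i}h_L(a).$$

This proves the claim.

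Let $(\eta_i)$ be the resulting layer allocation. Then $\eta_i\in2^{13}K^i_\tau$. By (6.2) and (6.3),

$$E[(w\cdot\eta_i)_+;\tau=t]\le96\cdot2^{11}\,t\,h_{K^i_t}(w).$$

So $\eta_i$ is covered by $2^{15}K^i$, and Proposition 4.1 completes the proof. □

**Corollary 6.2** *There is an absolute constant $C$ such that the following hold for every centered $X\in L^1_2$ and every $n$.*

1) *For each $(\xi_i)\in\mathcal A^n(X)$ there is a layer allocation with $\eta_i-E\eta_i\le_{cx}C(\xi_i-E\xi_i)$ for all $i$.*

2) *Let $\varrho_i=\sup_{\nu\in\mathcal Q_i}\Psi_\nu$, where $\emptyset\ne\mathcal Q_i\subset\mathcal S_2$. Then $\bigwedge\varrho_i(X)$ lies within a factor $C$ of*

$$\inf\Big\{\sum_i\sup_{\nu\in\mathcal Q_i}R_\nu(K^i):(K^i)\text{ is a splitting of }D(X)\Big\}.$$

3) *If $Y_1,\dots,Y_n\in L^1_2$ are centered and $D_t(X)\subset\sum_iD_t(Y_i)$ for all $t\in T$, then $X$ has an allocation with $\eta_i\le_{cx}CY_i$ for all $i$.*

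**Proof:** For 1), combine the two parts of Theorem 6.1 with Lemma 2.1. For 2), take suprema over $\mathcal Q_i$ in both parts. For 3), apply part 2) of the theorem with $K^i=D(Y_i)$, center the shares, and use Theorem 4.4 and Lemma 2.1. □

## 7 Examples and remarks

### 7.1 A dilation is necessary in the plane

Let $Y_i=e_i\mathbf 1_{A_i}$ with $P(A_i)=p$, for $i=1,2$. A coupling is determined by $P(A_1\cap A_2)=\theta p$. Apply (2.1) to the functionals (5.2) with $v=(1,1)$ and $v=(1,-1)$. Up to terms $O(p^2)$ this gives

$$2p\le C(1+\theta)p,\qquad p\le C(1-\theta)p.$$

Adding the two inequalities and letting $p\to0$ shows that $\kappa_2(2)\ge3/2$. We have made no attempt to optimize the upper bound, and the value of $\sup_n\kappa_2(n)$ remains open.

### 7.2 There is no representative scenario measure

For $d=1$ the infimal convolution of max-correlation risk measures is again of this type. One might hope that in the plane the joint worst case scenario measure of Kiesel and Rüschendorf (2010) could be chosen independently of $X$, at the cost of a constant. This fails already for two traders.

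**Proposition 7.1** *For every $C\ge1$ there are finitely supported $\nu_1,\nu_2\in\mathcal S_2$ such that no $\nu\in\mathcal S_2$ satisfies $\Psi_\nu\le\Psi_{\nu_1}\wedge\Psi_{\nu_2}\le C\,\Psi_\nu$, where $\wedge$ denotes infimal convolution.*

**Proof:** Take an integer $N>4C$, and put $\varepsilon=1/(4N^3)$ and $p_j=\varepsilon^j$. For $1\le j\le N$ let $\zeta_j=\mathbf 1_{B_j}/p_j-1$, where the events $B_j$ are independent with $P(B_j)=p_j$. Let $\zeta'$ be an independent copy of $\zeta_N$, and put $a_j=(1,j)$. Let $\nu_1$ and $\nu_2$ be the laws of

$$U_1=\sum_ja_j\zeta_j,\qquad U_2=a_1\zeta'+a_N\zeta_N .$$

By independence, $Z_j=a_j\zeta_j\le_{cx}U_1$. We also have $Z_j\le_{cx}U_2$, because $\zeta_j\le_{cx}\zeta_N$ and $a_j\in[a_1,a_N]$. So the sublinear functional belonging to the law of $Z_j$ lies below $\Psi_{\nu_1}\wedge\Psi_{\nu_2}$.

Suppose that $\nu$ satisfies the stated inequalities, and let $V\sim\nu$. Maximal correlation is symmetric in its two laws, so Lemma 2.1 gives

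$$V\le_{cx}U_1,\qquad V\le_{cx}U_2,\qquad Z_j\le_{cx}CV\quad\text{for all }j.$$

Put $\ell_j(x)=x^2-jx^1$ and $b_j=N^2/p_{j-1}$. Since $\ell_j(U_1)\ge-b_j$, also $\ell_j(V)\ge-b_j$ almost surely. Let $g_j(x)=(x^1-2\ell_j(x)-4b_j)_+$. On $\{g_j(V)>0\}$ we have $V^1>2|\ell_j(V)|$ and $g_j(V)\le V^1$. The slope of $V$ then differs from $j$ by less than $1/2$, so these events are disjoint. Therefore

$$2\ge E(U_2^1)_+\ge E(V^1)_+\ge\sum_jEg_j(V)\ge\sum_jEg_j(Z_j/C)\ge N\Big(\frac{1-\varepsilon}C-4N^2\varepsilon\Big)\ge\frac{3N}{4C}-1 .$$

This contradicts $N>4C$. □
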